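\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\def\bone{{\bf 1}}
\def\by{{\bf y}}
\def\bA{{\bf A}}
\def\bD{{\bf D}}
\def\bE{{\bf E}}
\def\bG{{\bf G}}
\def\bH{{\bf H}}
\def\bI{{\bf I}}
\def\bM{{\bf M}}
\def\bS{{\bf S}}
\def\bU{{\bf U}}
\def\bV{{\bf V}}
\def\bW{{\bf W}}
\def\bX{{\bf X}}
\def\bZ{{\bf Z}}
\newcommand\bbR{\mathbb{R}}
\newcommand{\lone}[1]{\left\|{#1}\right\|_1}
\newcommand{\ltwo}[1]{\left\|{#1}\right\|_2}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{The worst-case length of the principal components lasso path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

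\begin{abstract}
The principal components lasso (``pcLasso'') adds to the lasso a quadratic penalty, with weight $\theta$, built from the singular values of the design. We determine how far this penalty can shorten the solution path. Take one group of $p$ features, a fixed $\theta>0$, and the $p\times p$ form of the penalty, which is the original form when the design has full column rank. The longest path then has $2^{\rho^2p}$ linear pieces, where $\rho=|1-\theta|/(1+\theta)$, up to a factor polynomial in $p$ and $\kappa=\max(\theta,1/\theta)$. The same formula holds for the lasso over all designs whose Gram matrix has condition number at most $\kappa$. The base of the exponential thus tends to $2$ as $\theta\to0$, although it is $3$ at $\theta=0$. We show that an exponentially large $\kappa$ is necessary and sufficient to close this gap. In the same setting, for $\theta\ne1$, the strong screening rule for pcLasso can wrongly discard $\lceil\rho^2p\rceil-1$ features in one step, and never more.
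\end{abstract}

\section{Introduction}

Let $\by\in\bbR^n$ be a response vector and $\bX$ a nonzero $n\times p$ matrix of predictors. The {\em lasso} \citep{Ti96} estimates the regression coefficients by minimizing
\begin{equation}
\frac12\ltwo{\by-\bX\beta}^2+\lambda\lone{\beta}.
\end{equation}
Its solution is piecewise linear in $\lambda$ \citep{OPT00,EHJT04}. The number of pieces is the number of signed models that the path passes through, and an exact path algorithm must visit every one of them.

For orthogonal predictors there are at most $p+1$ pieces. This remains true under the positive cone condition of \citet{EHJT04}, or when $(\bX^T\bX)^{-1}$ is diagonally dominant \citep{Duan11}. At the other extreme, \citet{MY12} proved that the worst case is exactly $(3^p+1)/2$, following an exponential example for support vector machines by \citet{GJM12}. \citet{DG24} study the restrictions that normalized data place on the path, and \citet{LS18} give a polynomial bound after a random perturbation of $\bX$. The design of Mairal and Yu is extremely ill conditioned, so one may hope that good conditioning keeps the path short.

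The {\em principal components lasso} (``pcLasso'') of \citet{TFT18} makes this a concrete question. It minimizes
\begin{equation}\label{eqn:pclasso}
\frac12\ltwo{\by-\bX\beta}^2+\lambda\lone{\beta}+\frac\theta2\beta^T\bA\beta,
\qquad \bA=\bV\bD_{d_1^2-d_j^2}\bV^T,
\end{equation}
where $d_1\ge d_2\ge\cdots$ are the singular values of $\bX$, the columns of $\bV$ are its right singular vectors, and $\bD_{d_1^2-d_j^2}$ is diagonal with the indicated entries. One fixes $\theta$ and solves along a path of $\lambda$ values. Lemma 3 of that paper shows that the penalty supplies curvature in every direction for every design, and this yields error bounds with no assumption on $\bX$. The authors also derive a strong rule for screening predictors along the path, and leave its study open. What can their design-free curvature guarantee about the path and about screening?

In this paper we answer both questions in terms of one number, $p(1-\theta)^2/(1+\theta)^2$. It is the base-2 logarithm of the worst-case number of pieces, up to an additive logarithmic term. It is also the worst-case number of screening errors in one step, up to rounding. We know of no published result that gives the growth rate of the longest lasso path at a prescribed condition number. The next section explains where this number comes from.

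\section{The pcLasso penalty and conditioning}\label{sec:cond}

As in Sections 6 and 8 of \citet{TFT18}, we work with one group of features and take $\bV$ and $\bD_{d_1^2-d_j^2}$ to be $p\times p$, with $d_j=0$ for $j>\text{rank}(\bX)$. (Our $\theta$ is written $n\theta$ in their Section 8.) Then $\bA=d_1^2\bI-\bX^T\bX$, and up to a constant \eqref{eqn:pclasso} equals
\begin{equation}\label{eqn:gram}
\frac12\beta^T\bG\beta-b^T\beta+\lambda\lone\beta,
\end{equation}
with
\begin{equation}\label{eqn:G}
\bG=(1-\theta)\bX^T\bX+\theta d_1^2\bI,\qquad b=\bX^T\by .
\end{equation}
For any positive definite $\bG$ we call \eqref{eqn:gram} the {\em problem} $(\bG,b)$, and we write $\cond(\bG)$ for the ratio of the extreme eigenvalues of $\bG$. For $\theta>0$ put
\begin{equation}\label{eqn:rho}
\kappa=\max(\theta,1/\theta),\qquad \rho=\frac{\kappa-1}{\kappa+1}=\frac{|1-\theta|}{1+\theta}.
\end{equation}
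At $\theta=1$ the matrix $\bG$ is a multiple of the identity, and pcLasso soft-thresholds $\bX^T\by$. This is the orthogonalizing augmentation of \citet{XDHQ16}. For other $\theta$, the bound $\cond(\bG)\le\kappa$ is essentially the only restriction on $\bG$:

\begin{lemma}\label{lem:realize}
For every $\bX\neq0$ and $\theta>0$, the matrix in \eqref{eqn:G} is positive definite with $\cond(\bG)\le\kappa$. Conversely, every problem $(\bG,b)$ with $\cond(\bG)<\kappa$ has the form \eqref{eqn:G} for an invertible $p\times p$ matrix $\bX$. If $\bG$ has constant diagonal, the columns of $\bX$ have equal norms.
\end{lemma}

A predictor can enter and leave the model repeatedly only if its correlation with the residual keeps pace with the falling threshold $\lambda$. Other predictors have to produce this motion. To see how many are needed, write $p=k+m$ with $k,m\ge1$ and consider
\begin{equation}\label{eqn:Gbar}
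\bar\bG_{k,m}=\begin{pmatrix}\bG_0&\frac1p\bone\bone^T\\[2pt] \frac1p\bone\bone^T&\bI_m+\frac1p\bone\bone^T\end{pmatrix}.
\end{equation}
Here the symmetric $k\times k$ matrix $\bG_0$ has eigenvalue $k/p$ on $\bone$ and eigenvalue $\mu$ on $\bone^\perp$. We take $\mu=1$ unless stated otherwise. Suppose that the first $k$ coefficients are positive and the rest are zero. As $\lambda$ falls, each of the first $k$ grows at rate $p/k$, so the residual correlation of each of the last $m$ predictors falls at rate exactly $1$. All $m$ of them can therefore stay at the threshold, where arbitrarily weak interactions are enough to run them through all $2^m$ subsets.

On the span of the two normalized block indicators, $\bar\bG_{k,m}$ acts as
\[
\begin{pmatrix}k/p&\sqrt{km}/p\\ \sqrt{km}/p&1+m/p\end{pmatrix},
\]
which has eigenvalues $1\pm\sqrt{m/p}$. Its other eigenvalues are $\mu$ and $1$. Hence Lemma \ref{lem:realize} applies whenever $m<\rho^2p$. Our main task is to show that no other arrangement does better by more than a polynomial factor, even one in which the set of predictors at the threshold changes on many scales of $\lambda$.

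Section \ref{sec:length} states the bounds on path length and Section \ref{sec:strong} treats the strong rule. Section \ref{sec:other} covers groups and two other ways of specifying pcLasso. Section \ref{sec:discussion} lists open questions. All proofs are in the Appendix.

\section{Length of the pcLasso path}\label{sec:length}

\subsection{Set-up}
Let $\beta(\lambda)$ be the unique minimizer of \eqref{eqn:gram} for $\lambda\ge0$, and let $c(\lambda)=b-\bG\beta(\lambda)$ be the vector of residual correlations. The solution is characterized by
\begin{equation}\label{eqn:kkt}
|c_j(\lambda)|\le\lambda\ \text{ for all } j,\qquad c_j(\lambda)=\lambda\sign\beta_j(\lambda)\ \text{ if }\beta_j(\lambda)\ne0 .
\end{equation}
A {\em piece} is a maximal open subinterval of $(0,\infty)$ on which $\beta$ is affine, and a {\em knot} is a point that separates two pieces. As in \citet{MY12}, the unbounded piece on which $\beta=0$ is counted. Let $N(p,\theta)$ be the largest number of pieces of a pcLasso path, over all $n$, $\bX$ and $\by$. Throughout, $C$ is a positive absolute constant that may change from line to line.

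\subsection{An upper bound}

\begin{theorem}\label{thm:upper}
Let $\kappa\ge1$ and $\rho=(\kappa-1)/(\kappa+1)$. If $\bG$ is a positive definite $p\times p$ matrix with $\cond(\bG)\le\kappa$, then for every $b$ the path of $(\bG,b)$ has at most
\begin{equation}
C\left(p^3+p^{3/2}\kappa^{1/2}\right)\log(2p\kappa)\;2^{\rho^2p}
\end{equation}
pieces. In particular, this bounds $N(p,\theta)$ for every $\theta>0$.
\end{theorem}

The proof starts from an observation also used by \citet{LS18}: if an interval of $\lambda$ values contains many pieces, then many predictors touch the threshold in it. They use the randomness of the design to rule this out on short intervals. We show that for {\em every} design there can be only polynomially many disjoint intervals in each of which at least $\rho^2p+1$ predictors touch the threshold. The constant $\rho^2$ enters through a quadratic inequality of Kantorovich type. Eigenvalue ratios have been used in a related way to bound the size of the lasso's active set \citep{ZH08}.

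\subsection{Lower bounds}

The exponent in Theorem \ref{thm:upper} is attained, including on standardized designs and on wide ones.

\begin{theorem}\label{thm:lower}
Let $\theta>0$ and let $m$ be an integer with $1\le m<\rho^2p$. There are pcLasso paths with at least $2^m$ pieces in each of the following settings:
\begin{enumerate}
\item[(a)] $n=p$ and $\bX$ is invertible;
\item[(b)] $n=p+1$ and $\bX$ has full column rank with centered, unit-norm columns, provided that $m\le p-3$;
\item[(c)] $n=m+1$.
\end{enumerate}
\end{theorem}

Doubling the path with each new variable is an old device in parametric programming \citep{Mu80}. We implement it with the iterated tent map, as is done for neural networks \citep{Te16}. The point of Theorem \ref{thm:lower} is that, once \eqref{eqn:Gbar} is in place, the doubling has an arbitrarily small effect on the spectrum.

The next result shows that a power of $\kappa$ is needed in Theorem \ref{thm:upper}. Its proof combines our construction with a quantitative form of the example of \citet{MY12}.

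\begin{theorem}\label{thm:transition}
If $\kappa=\max(\theta,1/\theta)\ge4p$, then
\begin{equation}
N(p,\theta)\ge C^{-1}\min\left(\kappa^{1/9}\,2^p,\;3^p\right).
\end{equation}
\end{theorem}

\subsection{The growth rate}

Taking $m=\lceil\rho^2p\rceil-1$ in Theorem \ref{thm:lower} gives our main conclusion. (The lower bound below is trivial when $\rho^2p\le1$.)

\begin{corollary}\label{cor:main}
For all $p\ge1$ and $\theta>0$,
\begin{equation}
\left(\frac{1-\theta}{1+\theta}\right)^2p-1\;\le\;\log_2N(p,\theta)\;\le\;\left(\frac{1-\theta}{1+\theta}\right)^2p+C\log(2p\kappa).
\end{equation}
\end{corollary}

Table \ref{tab:rates} gives some values. The bounds have several consequences:
\begin{itemize}
\item If $\theta$ varies with $p$, then $N(p,\theta)$ is bounded by a polynomial in $p$ if and only if $|\theta-1|=O(\sqrt{\log p/p})$.

\item If $\kappa\to\infty$ and $\log\kappa=o(p)$, then $N(p,\theta)=2^{p+o(p)}$. Even a penalty as light as $\theta=p^{-10}$ lowers the base from $3$ to $2$. A base above $2$ requires exponentially large $\kappa$, and by Theorem \ref{thm:transition} the base $3$ is reached once $\kappa\ge(3/2)^{9p}$.

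\item The corollary also holds for the ordinary lasso over all designs with $\cond(\bX^T\bX)\le\kappa$, with leading term $p(\kappa-1)^2/(\kappa+1)^2$. For the lower bound, use $\bG^{1/2}$ as the design.

\item The elastic net \citep{ZH05} with ridge term $\frac12td_1^2\ltwo\beta^2$, $t>0$, has the same knots as pcLasso with $\theta=t/(1+t)$, since the two matrices $\bG$ are proportional. Its exponent is therefore $p/(1+2t)^2$.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lrrrrrrr}
\hline
$\theta$ & 0 & 0.01 & 0.1 & 0.25 & 0.5 & 0.9 & 1\\
\hline
$\rho^2$ & -- & 0.961 & 0.669 & 0.360 & 0.111 & 0.003 & 0\\
$\lim_{p}N(p,\theta)^{1/p}$ & 3 & 1.946 & 1.590 & 1.283 & 1.080 & 1.002 & 1\\
\hline
\end{tabular}
\caption{\em Growth rate of the longest pcLasso path. The entry for $\theta=0$ is due to \citet{MY12}. The others equal $2^{\rho^2}$ and are unchanged when $\theta$ is replaced by $1/\theta$.}
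\label{tab:rates}
\end{table}

\section{Strong rules}\label{sec:strong}

When moving from $\lambda_{i-1}$ down to $\lambda_i>0$, the sequential strong rule for pcLasso \citep[Appendix B]{TFT18} discards predictor $j$ if
\begin{equation}\label{eqn:strong}
|c_j(\lambda_{i-1})|<2\lambda_i-\lambda_{i-1}.
\end{equation}
It makes an {\em error} if in fact $\beta_j(\lambda_i)\ne0$. The rule is adapted from \citet{TBF12}, who show for the lasso that errors can occur and that diagonal dominance of $(\bX^T\bX)^{-1}$ excludes them. For pcLasso the worst case can be found exactly.

\begin{theorem}\label{thm:strong}
Let $\theta>0$, $\theta\neq1$.
\begin{enumerate}
\item[(a)] The largest number of errors made by \eqref{eqn:strong} in one step, over all $\bX$, $\by$ and $\lambda_{i-1}>\lambda_i>0$, is $\lceil\rho^2p\rceil-1$.
\item[(b)] If $\rho^2p\le1$, no predictor ever leaves the model as $\lambda$ decreases, and $N(p,\theta)=p+1$. If $\rho^2p>1$, there is a path on which a predictor leaves.
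\end{enumerate}
\end{theorem}

So the rule is safe for all data precisely when $|1-\theta|/(1+\theta)\le p^{-1/2}$. For example, $\theta=0.9$ is safe up to $p=361$.

\section{Other versions of pcLasso}\label{sec:other}

With $K$ groups of features, $\bA$ is block diagonal with one block of the above form for each group. Theorem \ref{thm:upper} applies whenever $\bX^T\bX+\theta\bA$ is positive definite, with $\kappa$ equal to its condition number. If the groups are nonzero and mutually orthogonal, the problem separates, and its knots are the union of the knots of the groups. Corollary \ref{cor:main} then holds with the largest group size in place of $p$ in the leading terms. For correlated groups $\theta$ alone gives no such bound: with groups of size one the penalty vanishes and we are back at the lasso.

Our other two conventions also matter. First, the software described by \citet{TFT18} sets $\theta$ indirectly, through the ratio
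\[
rat=\frac{d_2^2}{d_2^2+\theta(d_1^2-d_2^2)}.
\]
Second, their Section 2 defines a {\em thin} penalty that uses only the singular vectors with $d_j>0$. It agrees with ours when $\bX$ has full column rank, so the lower bounds in Theorem \ref{thm:lower}(a), (b) and Theorem \ref{thm:transition} apply to it as well. The upper bound survives neither change.

\begin{proposition}\label{prop:other}
\begin{enumerate}
\item[(a)] For every $rat\in(0,1)$ and $p\ge3$, there are an invertible $\bX$ and a response for which pcLasso with this value of $rat$ has $(3^{p-2}+1)/2$ pieces.
\item[(b)] For every $p$ divisible by $34$, there are a design with $n=p/17$ rows and a response for which pcLasso with the thin penalty has at least $2^{p/34}$ pieces for every $\theta\ge0$, including $\theta=1$.
\end{enumerate}
\end{proposition}

\section{Discussion}\label{sec:discussion}

For one group and the $p\times p$ penalty, the curvature that pcLasso supplies reduces the longest path from order $3^p$ to $2^{\rho^2p}$, up to polynomial factors, and no further. Our examples rely on finely tuned interactions and very small coefficients. They limit what can be proved for all data, and do not suggest that typical paths are long or that fitting on a grid is slow. Some questions remain:
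\begin{itemize}
\item {\em The passage from $2^p$ to $3^p$}: The power of $\kappa$ is $1/9$ in Theorem \ref{thm:transition} and $1/2$ in Theorem \ref{thm:upper}. We have not determined the growth rate when $\log\kappa$ is a small multiple of $p$, nor the best power of $p$.

\item {\em Very wide data}: Theorem \ref{thm:lower}(c) shows that $\lceil\rho^2p\rceil$ observations suffice to attain the worst-case rate. We do not know the exact rate when $n/p$ is a constant below $\rho^2$.

\item {\em Correlated groups}: It would be useful to know the rate for a fixed number of arbitrarily correlated groups, even for $K=2$ and $\theta=1$.
\end{itemize}

\appendix

\section{Proofs for Sections \ref{sec:cond} and \ref{sec:length}}

We use some standard facts. By strong convexity, the minimizer of \eqref{eqn:gram} is continuous in $(\bG,b,\lambda)$ for $\bG$ positive definite and $\lambda\ge0$. If two positive values of $\lambda$ give the same sign vector, then linear interpolation between the two solutions satisfies \eqref{eqn:kkt} \citep[Lemma 2]{MY12}. Hence there are finitely many pieces, and points in different pieces have different sign vectors. Since $c_j$ is continuous, $\beta_j$ cannot pass directly from one sign to the other at a positive $\lambda$. The sign vector is therefore constant on each piece.

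We begin with three lemmas for the upper bound. Multiplying $\bG$ by a positive constant rescales $\beta$ and changes neither $c$ nor the knots. In these lemmas we may thus assume that the eigenvalues of $\bG$ lie in $[1-\rho,1+\rho]$. Put
\[
w=\rho^2p,\qquad a=1-\rho^2\ge1/\kappa,\qquad L=2\kappa\sqrt p,\qquad R=20pL .
\]
Define the {\em margin} of predictor $j$ by
\[
u_j(\lambda)=|\beta_j(\lambda)|+|c_j(\lambda)|-\lambda .
\]
It is positive exactly when $\beta_j\ne0$, and zero exactly when $\beta_j=0$ and $|c_j|=\lambda$. For a compact interval $I\subset(0,\infty)$, let $T(I)$ be the set of $j$ such that $u_j$ has a zero in $I$. Call $I$ {\em heavy} if $|T(I)|\ge w+1$. Finally, let $\mathcal F$ consist of the $3p$ functions $\beta_j(\lambda)$, $c_j(\lambda)-\lambda$ and $c_j(\lambda)+\lambda$.

\begin{lemma}\label{lem:budget}
At all but finitely many $\lambda>0$,
\begin{equation}\label{eqn:budget}
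\sum_{j=1}^p\bigl(1+2a\,u_j'(\lambda)\bigr)_+\le w .
\end{equation}
Consequently, if $J\subset[0,\infty)$ is a compact interval and $[s_j,t_j]\subset J$ for each $j$ in a set $T$, then
\begin{equation}\label{eqn:packing}
\sum_{j\in T}\Bigl\{t_j-s_j+2a\bigl(u_j(t_j)-u_j(s_j)\bigr)\Bigr\}\le w|J| .
\end{equation}
Moreover, each $c_j$ is $\sqrt{\kappa p}$-Lipschitz and each $f\in\mathcal F$ is $L$-Lipschitz.
\end{lemma}

\begin{proof}
For real $x,z$ let
\begin{equation}\label{eqn:E}
\Phi(x,z)=a\bigl[(z-x)^2-\rho^2x^2\bigr]+\rho^2=(z-ax)^2+\rho^2(1-z^2).
\end{equation}
Since $\ltwo{\bG x-x}\le\rho\ltwo x$, we have
\begin{equation}\label{eqn:sumE}
\sum_j\Phi(x_j,z_j)\le w\qquad\text{whenever } z=\bG x .
\end{equation}
On a piece, take $x=-\beta'$ and $z=c'=\bG x$. If $\beta_j$ has sign $s\ne0$, then $z_j=s$ and $u_j'=-sx_j$, so
\[
\Phi(x_j,z_j)=(1+au_j')^2 .
\]
If $\beta_j=0$ on the piece, then $x_j=0$ and, except at one point at most, $z_j^2=(1+u_j')^2$. So
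\[
\Phi(x_j,z_j)=az_j^2+\rho^2=1+2au_j'+a(u_j')^2 .
\]
In both cases $\Phi(x_j,z_j)\ge(1+2au_j')_+$, which proves \eqref{eqn:budget}. The $j$th term of \eqref{eqn:packing} is the integral of $1+2au_j'$ over $[s_j,t_j]$, and this is at most the integral of its positive part over $J$. Thus \eqref{eqn:packing} follows.

The terms of \eqref{eqn:sumE} are nonnegative here, so each is at most $p$. In the first case this gives $|x_j|\le(1+\sqrt p)/a\le L$, while $|z_j|=1$. In the second it gives $|z_j|\le\sqrt{\kappa p}$. Finally, $\sqrt{\kappa p}+1\le L$.
\end{proof}

Inequality \eqref{eqn:packing} alone does not limit knots that approach a point $t_0$ geometrically fast. The next lemma handles these. Given $t_0\ge0$, call a distance $h>0$ {\em exceptional} if
\begin{equation}\label{eqn:exceptional}
|f(t_0)|/R\le h\le R\,|f(t_0)|\qquad\text{for some } f\in\mathcal F .
\end{equation}
The exceptional distances form a union of at most $3p$ intervals, each with endpoint ratio $R^2$.

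\begin{lemma}\label{lem:quiet}
Let $t_0\ge0$, and let $I\subset(0,\infty)$ be a compact interval not containing $t_0$. Suppose that $|t-t_0|$ is not exceptional for any $t\in I$. Then $I$ is not heavy. If $t_0=0$, then also no $\beta_j$ takes both a positive and a negative value on $I$.
\end{lemma}

\begin{proof}
Let $h$ be the distance from $t_0$ to $I$ and put $\delta=h/R$. Let $\mathcal F_0$ be the set of $f\in\mathcal F$ that vanish somewhere in $I$. If $f(t)=0$ with $t\in I$, then $|t-t_0|\ge|f(t_0)|/L\ge|f(t_0)|/R$. This distance is not exceptional, so $|t-t_0|>R|f(t_0)|$. As $I$ is connected, the last inequality holds throughout $I$. Therefore
\begin{equation}\label{eqn:small0}
|f(t_0)|\le\delta\qquad\text{for all } f\in\mathcal F_0 .
\end{equation}

Let $t\in I$ lie in a piece, and set $r=\beta(t)-(t-t_0)\beta'(t)-\beta(t_0)$. If $\beta_j(t)=0$, then $r_j=-\beta_j(t_0)$. If $\beta_j(t)$ has sign $s\ne0$, then $(\bG r)_j=c_j(t_0)-st_0$. By \eqref{eqn:small0}, each of these numbers is at most $\delta$ in absolute value. Writing $r_j=(\bG r)_j+((\bI-\bG)r)_j$ for the active coordinates gives $\ltwo r\le\sqrt p\,\delta+\rho\ltwo r$. Hence both $\ltwo r$ and $\ltwo{\bG r}$ are at most $\kappa\sqrt p\,\delta\le L\delta$.

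For $f\in\mathcal F$, the number $f(t)-(t-t_0)f'(t)-f(t_0)$ is a coordinate of $r$ or of $-\bG r$. The chord slope $S_f(t)=(f(t)-f(t_0))/(t-t_0)$ therefore satisfies
\[
|S_f'(t)|\le\frac{L\delta}{(t-t_0)^2},
\]
and it varies by at most $L\delta/h=L/R$ over $I$. If $f\in\mathcal F_0$, then $|S_f|\le1/R$ at a zero of $f$, and so $|S_f|\le(L+1)/R$ on $I$. Using \eqref{eqn:small0} again, and $L\ge2$, we get
\begin{equation}\label{eqn:small1}
|f(t)|\le\frac{L+2}{R}\,|t-t_0|\le\frac{|t-t_0|}{10p}\qquad\text{for all } f\in\mathcal F_0,\ t\in I .
\end{equation}

Let $j\in T(I)$. For some sign $s$, both $\beta_j$ and $c_j-s\lambda$ belong to $\mathcal F_0$, and $|u_j|\le|\beta_j|+|c_j-s\lambda|$. By \eqref{eqn:small0} and \eqref{eqn:small1}, $|u_j|\le h/(5p)$ at $t_0$ and at the point of $I$ nearest to $t_0$. Apply \eqref{eqn:packing} with $J$ and every $[s_j,t_j]$ equal to the interval between these two points. This gives $|T(I)|\,(1-4/(5p))\le w$, so $|T(I)|\le w+4/5$ and $I$ is not heavy.

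Now let $t_0=0$. If $\beta_j$ took both signs on $I$, then $c_j-\lambda$ and $c_j+\lambda$ would both lie in $\mathcal F_0$. Their difference is $2\lambda$, which contradicts \eqref{eqn:small1}.
\end{proof}

\begin{lemma}\label{lem:heavy}
Any finite family of pairwise disjoint heavy intervals has at most $Cp^3\log R$ members.
\end{lemma}

\begin{proof}
For each member $I$, let $I^*$ be the set of real numbers within distance $2p|I|$ of $I$.

{\em Step 1: if the $I^*$ are pairwise disjoint, there are at most $2p$ members.} We show by induction on $k\ge1$ that any $k$ such intervals $I_1<\dots<I_k$ satisfy
\begin{equation}\label{eqn:union}
\Bigl|\bigcup_{i=1}^kT(I_i)\Bigr|\ge w+\frac12+\frac k2 .
\end{equation}
The left side is at most $p$, so this suffices. For $k=1$ it is the definition of heavy.

Let $k\ge2$. Let $J$ be the convex hull of the intervals, and let $\Gamma>0$ be the total length of the $k-1$ gaps between them. Each $I_i$ borders a gap, and the gap between $I_i$ and $I_{i+1}$ is longer than $2p(|I_i|+|I_{i+1}|)$. Hence $|J|\le(1+1/(2p))\Gamma$. For $j\in\bigcup_iT(I_i)$, let $s_j$ and $t_j$ be the first and last zeros of $u_j$ in $\bigcup_iI_i$. By \eqref{eqn:packing} and $w\le p$,
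\[
\sum_j(t_j-s_j)\le w|J|\le\Bigl(w+\frac12\Bigr)\Gamma .
\]
So some gap is contained in at most $w+1/2$ of the intervals $[s_j,t_j]$. Let $T_-$ and $T_+$ be the unions of the sets $T(I_i)$ to the left and to the right of that gap. Then $|T_-\cap T_+|\le w+1/2$, while the induction hypothesis gives $|T_-|+|T_+|\ge2(w+1/2)+k/2$. This proves \eqref{eqn:union}.

{\em Step 2: no point lies in more than $Cp^2\log R$ of the $I^*$.} An $I^*$ that contains a negative number also contains $0$, so it is enough to consider points $t_0\ge0$. At most one member contains $t_0$. Any other member with $t_0\in I^*$ has the form $t_0+[h,h']$ or $t_0-[h,h']$, where $h>0$ and $h'\ge(1+1/(2p))h$. By Lemma \ref{lem:quiet}, $[h,h']$ meets one of the intervals \eqref{eqn:exceptional}.

Fix one such interval and one side of $t_0$. The corresponding $[h,h']$ are disjoint. At most two of them meet the fixed interval without being contained in it, and at most $2\log R/\log(1+1/(2p))\le8p\log R$ are contained in it. The total is at most $1+6p(2+8p\log R)$.

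{\em Step 3.} Color the $I^*$ greedily in order of their left endpoints, so that intersecting intervals get different colors. By Step 2, $Cp^2\log R$ colors suffice. By Step 1, each color is used at most $2p$ times.
\end{proof}

\subsection{Proof of Lemma \ref{lem:realize}}
The eigenvalues $(1-\theta)d_j^2+\theta d_1^2$ of $\bG$ lie between $d_1^2$ and $\theta d_1^2$, which gives the first claim. For the converse, note that $\cond(\bG)<\kappa$ forces $\theta\ne1$. Let $d^2$ be the largest eigenvalue of $\bG$ if $\theta<1$, and the smallest if $\theta>1$. In both cases
\[
\Sigma=\frac{\bG-\theta d^2\bI}{1-\theta}
\]
is positive definite with largest eigenvalue $d^2$. Take $\bX=\Sigma^{1/2}$ and $\by=\Sigma^{-1/2}b$. If $\bG$ has constant diagonal, so does $\Sigma$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
We first cut the $\lambda$ axis so that no coefficient takes both signs between consecutive cuts. Take $t_0=0$. Since $c(0)=0$, there are at most $p$ exceptional intervals. In each of them, place cuts at the two endpoints and along the geometric progression of ratio $1+(\kappa p)^{-1/2}$ that starts at the left endpoint. This uses at most $Cp^{3/2}\kappa^{1/2}\log R$ cuts.

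Let $I\subset(0,\infty)$ be a compact interval containing no cut. If $I$ avoids the exceptional intervals, then no $\beta_j$ takes both signs on $I$, by Lemma \ref{lem:quiet}. Otherwise $I\subset[t,(1+(\kappa p)^{-1/2})t]$ for some $t>0$. By Lemma \ref{lem:budget}, $c_j$ varies by at most $t$ there, whereas a change of sign of $\beta_j$ needs a change of at least $2t$. So the same conclusion holds.

Suppose that the path has $N$ pieces, and choose one point in each. Form $\lfloor N/B\rfloor$ disjoint blocks of $B=\lceil2^{w+1}\rceil$ consecutive points. The convex hulls of the blocks are disjoint. Let $I$ be a hull that contains no cut. On $I$, each $\sign\beta_j$ takes at most two values, and it is constant unless $j\in T(I)$. The $B$ points have different sign vectors, so $2^{|T(I)|}\ge B$ and $I$ is heavy. By Lemma \ref{lem:heavy},
\[
\lfloor N/B\rfloor\le C\bigl(p^{3/2}\kappa^{1/2}+p^3\bigr)\log R .
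\]
Since $B\le3\cdot2^w$ and $\log R\le C\log(2p\kappa)$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:prooflower}
The following lemma is also used for Theorem \ref{thm:transition}.

\begin{lemma}\label{lem:double}
Let $(\bG_0,b_0)$ be a problem in $q$ variables, with path $\beta^0$ and residual correlations $c^0$. Let $e\in\bbR^q$ be a probability vector, $g\in\bbR^q$ and $g_0\in\bbR$. Suppose that there are $F$ disjoint open intervals in $(0,\infty)$ on each of which
\begin{enumerate}
\item[(i)] $\beta_j^0(\lambda)>0$ whenever $e_j>0$, and
\item[(ii)] $x(\lambda)=g^Tc^0(\lambda)-g_0$ takes every value in $(-1,1)$.
\end{enumerate}
Then for every $m\ge1$ there are problems $(\bG,b)$ in $q+m$ variables with at least $F(2^m-1)$ knots, where $\bG$ is arbitrarily close to, and has the same diagonal as,
\[
\bar\bG=\begin{pmatrix}\bG_0&\bG_0e\bone^T\\ \bone e^T\bG_0&\bI_m+(e^T\bG_0e)\bone\bone^T\end{pmatrix}.
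\]
\end{lemma}

\begin{proof}
Define $v^*(x)\in\bbR^m$ by $v_1^*=x$ and $v_{j+1}^*=2|v_j^*|-1$. Every $\sigma\in\{-1,1\}^m$ is the sign vector of $v^*(x)$ for some $x\in(-1,1)$: set $v_m^*=\sigma_m/2$ and work backwards with $v_j^*=\sigma_j(1+v_{j+1}^*)/2$. Since $|v|=2v_+-v$, induction on $j$ gives vectors $\alpha,\zeta$ and a strictly lower triangular matrix $\bW$, all independent of $x$, such that
\begin{equation}\label{eqn:tent}
v^*=\alpha+\zeta x+\bW v^*_+ .
\end{equation}
In each of the $F$ intervals, fix $2^m$ {\em test points} $\lambda$ at which $v^*(x(\lambda))$ takes these $2^m$ sign vectors.

For $\eta>0$, let $\bS=\diag(\eta,\eta^2,\dots,\eta^m)$ and
\[
\bM=e\bone^T+g(\bS\zeta)^T,\qquad \bH=\bI+\Delta-\bS\bW\bS^{-1}-\bS^{-1}\bW^T\bS .
\]
Here $\Delta$ is diagonal, with $\Delta_{jj}=e^T\bG_0e-(\bM^T\bG_0\bM)_{jj}$. Write $Q_0(\beta)=\frac12\beta^T\bG_0\beta-b_0^T\beta$. Let $(\bG,b)$ be the problem in $(\beta,\gamma)\in\bbR^q\times\bbR^m$ whose smooth part is
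\begin{equation}\label{eqn:construction}
Q_0(\beta+\bM\gamma)+\frac12\gamma^T\bH\gamma-\gamma^T\bS(\alpha-g_0\zeta).
\end{equation}
As $\eta\to0$ we have $\bM\to e\bone^T$, $\Delta\to0$ and $\bH\to\bI$. So $\bG$ tends to $\bar\bG$, which is positive definite because its Schur complement is $\bI_m$. The diagonals agree by the choice of $\Delta$.

The residual correlations of the two blocks of variables are $\tilde c=b_0-\bG_0(\beta+\bM\gamma)$ and
\begin{equation}\label{eqn:cgamma}
\hat c=(e^T\tilde c)\bone+\bS(\alpha+\zeta x_\eta)-\bH\gamma,\qquad\text{where } x_\eta=g^T\tilde c-g_0 .
\end{equation}
Fix a test point $\lambda$. In the limiting problem, $(\beta^0(\lambda),0)$ satisfies \eqref{eqn:kkt}, with $\hat c=\lambda\bone$ by (i). By continuity the solution converges to this point, $x_\eta\to x(\lambda)$, and $\hat c\to\lambda\bone$. For small $\eta$, therefore, $\beta_j>0$ on the support of $e$, so that $e^T\tilde c=\lambda$ exactly. Also $\hat c>0$, so that $\gamma\ge0$.

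Put $v=\bS^{-1}(\gamma+\hat c-\lambda\bone)$. By \eqref{eqn:kkt}, $\bS^{-1}\gamma=v_+$. Then \eqref{eqn:cgamma} becomes
\[
v=\alpha+\zeta x_\eta+(\bW+\bE)v_+,\qquad \bE=\bS^{-2}\bW^T\bS^2-\Delta .
\]
The nonzero entries of $\bS^{-2}\bW^T\bS^2$ are $\eta^{2(j-i)}W_{ji}$ with $j>i$, so $\bE\to0$. Subtracting \eqref{eqn:tent} at $x=x(\lambda)$ and taking absolute values entrywise,
\[
(\bI-|\bW|)\,|v-v^*|\le|\zeta|\,|x_\eta-x|+|\bE|\bigl(|v^*|+|v-v^*|\bigr).
\]
As $|\bW|$ is nilpotent, $(\bI-|\bW|)^{-1}$ has nonnegative entries. It follows that $\ltwo{v-v^*}\le o(1)(1+\ltwo{v-v^*})$, and so $v\to v^*$.

Take $\eta$ so small that $v$ and $v^*$ have the same signs at all the finitely many test points. If $v_j>0$, then $\gamma_j>0$. If $v_j<0$, then $0<\hat c_j<\lambda$, so $\gamma_j$ vanishes in a neighborhood of the test point. For two test points in the same interval, some $\gamma_j$ thus vanishes near one and is positive at the other. It cannot be affine between them, so a knot lies strictly between them. Each of the $F$ intervals therefore contains at least $2^m-1$ knots.
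\end{proof}

To prove the theorem, let $k=p-m$. Take $\bG_0$ as in \eqref{eqn:Gbar}, $b_0=3\cdot\bone$, $e=g=\bone/k$ and $g_0=2$. For $\lambda\in(1,3)$ we have $\beta^0(\lambda)=(p/k)(3-\lambda)\bone$ and $x(\lambda)=\lambda-2$. Lemma \ref{lem:double} applies with $F=1$ and $\bar\bG=\bar\bG_{k,m}$, and gives at least $2^m$ pieces.

(a) With $\mu=1$, the eigenvalues of $\bar\bG_{k,m}$ lie within $\sqrt{m/p}<\rho$ of $1$. Hence $\cond(\bG)<\kappa$ for small $\eta$, and Lemma \ref{lem:realize} applies.

(b) Here $k\ge3$. Take $\mu=k/(k-1)$, which makes every diagonal entry of $\bar\bG_{k,m}$ equal to $1+1/p$. We have
\[
(\mu-1)^2=\frac1{(k-1)^2}\le\frac1{k+1}\le\frac mp,
\]
so the range of the eigenvalues is unchanged. Lemma \ref{lem:realize} gives columns of equal norm. Divide $\bX$ and $\by$ by this norm, which only rescales $\lambda$. Then map them isometrically into $\bone^\perp\subset\bbR^{p+1}$.

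(c) Let $\mathcal U$ be the $(m+1)$-dimensional space of vectors whose first $k$ coordinates are equal. The problem \eqref{eqn:construction} used in (a) is invariant under permutations of these coordinates. So $\bG$ preserves $\mathcal U$, and $b$ and the whole path lie in $\mathcal U$. Apply Lemma \ref{lem:realize} to the restriction of $(\bG,b)$ to $\mathcal U$, written in an orthonormal basis, and extend the resulting map $\bX:\mathcal U\to\bbR^{m+1}$ by zero on $\mathcal U^\perp$. The matrix \eqref{eqn:G} of this design agrees with $\bG$ on $\mathcal U$ and equals $\theta d_1^2\bI$ on $\mathcal U^\perp$. The new problem has the same invariance, so its path lies in $\mathcal U$. The two objectives agree there, so the paths coincide. \qed

\subsection{Proof of Theorem \ref{thm:transition}}
Let $\bZ_r$ be the $r\times r$ upper triangular matrix with ones on the diagonal and twos above it. The design in the next lemma, and the rescaling identity in its proof, are those of \citet[Proposition 2 and Theorem 1]{MY12}. We include a proof because we need explicit column scales.

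\begin{lemma}\label{lem:MY}
Consider the lasso with design $\bZ_r\diag(6^{-1},\dots,6^{-r})$ and response $\bone$. Its Gram matrix has condition number at most $16r^436^{r-1}$. There is a monotone sequence of $F_r=(3^{r-1}+1)/2$ positive values of $\lambda$ along which the first coefficient is nonzero and alternates in sign.
\end{lemma}

\begin{proof}
The inverse of $\bZ_r$ has ones on the diagonal and entries $2(-1)^{j-i}$ above it. So both matrices have operator norm at most $2r$, which gives the first claim. Also, the entries of $\bZ_r^{-1}\bone$ are $\pm1$.

After rescaling the coefficients, the objective is $\frac12\ltwo{\bone-\bZ_r\omega}^2+\lambda\sum_j6^j|\omega_j|$. Let $\omega^{(r)}(\tau)$ be its minimizer at $\lambda=1/\tau$, with $\omega^{(r)}(0)=0$, and let $\ell_r=\frac35\,6^{r+1}$. We show by induction that $\omega_1^{(r)}$ alternates in sign along some $0<\tau_1<\dots<\tau_{F_r}\le\ell_r$. For $r=1$, take $\tau_1=7$.

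In the problem with $r+1$ variables, write the solution as $(\omega,z)$ with $z\in\bbR$, and put $\psi(\tau)=\tau(1-2z)$. The residual is $(\varrho,1-z)$, where $\varrho=(1-2z)\bone-\bZ_r\omega$. Minimizing over $\omega$ for fixed $z$ shows that
\begin{equation}\label{eqn:rescale}
\omega=(1-2z)\,\omega^{(r)}(|\psi|).
\end{equation}
Let $A=6^{r+1}$. The optimality conditions for $\omega$ give $|(\bZ_r^T\varrho)_j|\le\lambda6^j$, so
\[
|\bone^T\varrho|=|(\bZ_r^{-1}\bone)^T\bZ_r^T\varrho|\le\lambda A/5 .
\]
The condition for $z$ is $2\cdot\bone^T\varrho+1-z\in\lambda A\,\partial|z|$. It excludes $z<0$, and it shows that $z>0$ requires $1>3\lambda A/5$. Hence $\psi(\tau)=\tau$ for $\tau\le\ell_r$. It also gives $1-z\le7\lambda A/5$, so $\psi(\tau)\le14A/5-\tau$. In particular $\psi(\ell_{r+1})\le-4A/5<-\ell_r$.

By continuity, as $\tau$ increases to $\ell_{r+1}$, the function $\psi$ takes in order the values
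\[
\tau_1,\dots,\tau_{F_r},\ \tau_{F_r-1},\dots,\tau_1,\ -\tau_1,\dots,-\tau_{F_r}.
\]
By \eqref{eqn:rescale}, $\omega_1$ alternates in sign along these $3F_r-1=F_{r+1}$ points.
\end{proof}

By enlarging $C$ we may assume that $p$, and hence $\kappa$, exceeds a fixed constant. Let $r$ be the largest integer with $r\le p-2$ and $16r^436^{r-1}<\kappa$. Then $r\ge2$. Put $m=p-r-1\ge1$.

Let $(\bG_0,b_0)$ be the direct sum of two problems. The first is that of Lemma \ref{lem:MY}, with its Gram matrix multiplied by a positive constant chosen below. The second has one variable, with Gram matrix $1/(m+1)$ and with linear term larger than all $F_r$ values of $\lambda$ in that lemma. Let $e$ be the unit vector of this last variable. At those $F_r$ values, $c_1^0=\pm\lambda$ with alternating signs. So Lemma \ref{lem:double} applies to the $F_r-1\ge3^{r-2}$ intervals between them, with $g_0=0$ and $g$ a large multiple of the first unit vector.

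The limit $\bar\bG$ is the direct sum of the first Gram matrix and the $(m+1)\times(m+1)$ matrix $\bar\bG_{1,m}$. The latter has condition number
\[
(m+1)\Bigl(1+\sqrt{m/(m+1)}\Bigr)^2<4p\le\kappa .
\]
Choose the free constant so that the two blocks have the same largest eigenvalue. Then $\cond(\bar\bG)<\kappa$, and Lemma \ref{lem:realize} gives
\[
N(p,\theta)\ge3^{r-2}\,2^{m-1}=\frac1{36}\Bigl(\frac32\Bigr)^r2^p .
\]
If $r=p-2$, this equals $3^p/81$. Otherwise $\kappa\le16(r+1)^436^r\le C(3/2)^{9r}$, because $(3/2)^9>36$. The theorem follows in both cases. \qed

\section{Proofs for Sections \ref{sec:strong} and \ref{sec:other}}

\subsection{Proof of Theorem \ref{thm:strong}}
(a) Scale $\bG$ as in Lemma \ref{lem:budget}. Write $t=\lambda_i$ and $t+h=\lambda_{i-1}$, and put
\[
x=\frac{\beta(t)-\beta(t+h)}h,\qquad z=\bG x=\frac{c(t+h)-c(t)}h .
\]
If $|z_j|\le1$, then $\Phi(x_j,z_j)\ge0$ by \eqref{eqn:E}. If $z_j>1$, then $c_j(t)<t$ and $c_j(t+h)>-(t+h)$. Hence $\beta_j(t)\le0\le\beta_j(t+h)$, and $x_j\le0$. By symmetry, $|z_j|>1$ always implies $x_jz_j\le0$, and then
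\[
\Phi(x_j,z_j)\ge az_j^2+\rho^2>1 .
\]
An error at $j$ has $|c_j(t)|=t$ and $|c_j(t+h)|<t-h$, so $|z_j|>1$. By \eqref{eqn:sumE} and $\rho>0$, the number of errors is strictly less than $\rho^2p$.

For sharpness, let $m=\lceil\rho^2p\rceil-1$, which we may assume is positive. Take $\bG_0$, $b_0$ and $e$ as in the proof of Theorem \ref{thm:lower}(a), and consider the problem with smooth part
\[
Q_0\bigl(\beta-(1+\epsilon)e\bone^T\gamma\bigr)+\frac12\ltwo\gamma^2-\Bigl(4+\frac{5\epsilon}2\Bigr)\bone^T\gamma .
\]
As $\epsilon\downarrow0$, its Hessian tends to $\bar\bG_{k,m}$ with the signs of the last $m$ variables reversed. So it is a pcLasso problem for small $\epsilon>0$. At $\lambda=3$ the solution is zero and the last $m$ residual correlations equal $1-\epsilon/2$. In the step to $\lambda=2$, the rule discards all $m$ of these predictors. If $\gamma=0$ were optimal at $\lambda=2$, then $\beta$ would equal $\beta^0(2)$ and these correlations would be $2+\epsilon/2$, contrary to \eqref{eqn:kkt}. Thus $\gamma\ne0$. By symmetry and uniqueness its coordinates are equal, so there are $m$ errors.

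(b) If $w\le1$, then \eqref{eqn:budget} gives $u_j'\le0$ for each $j$. The set of $\lambda>0$ with $\beta_j\ne0$ is then empty or an interval with left endpoint $0$, and $\beta_j$ has constant sign on it. So there are at most $p+1$ sign vectors. Equality holds for $\bX=\bI$ and distinct nonzero $|y_j|$. If $w>1$, use the construction of Appendix \ref{sec:prooflower} with $m=1$. Its last predictor is active at the test point $\lambda=5/2$ and inactive at $\lambda=3/2$. \qed

\subsection{Proof of Proposition \ref{prop:other}}
(a) By Theorem 1 of \citet{MY12}, whose design is invertible, there is a problem $(\bG_0,b_0)$ in $p-2$ variables with $(3^{p-2}+1)/2$ pieces. Scale $\bG_0$ so that its eigenvalues are at least $1/rat$, and choose $\theta$ larger than all of them. Put
\[
s=\frac{\theta\cdot rat}{1-rat+\theta\cdot rat}\in(0,1),\qquad
\bX^T\bX=\diag(1,s)\oplus\frac{\theta\bI-\bG_0}{\theta-1}.
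\]
Then $s+\theta(1-s)=s/rat$. The decreasing map $g\mapsto(\theta-g)/(\theta-1)$ sends $s/rat<1/rat$ to $s$, so the eigenvalues of the last block lie in $(0,s)$. Hence $d_1^2=1$ and $d_2^2=s$, and the given $rat$ corresponds to this $\theta$. The matrix \eqref{eqn:G} is $\diag(1,s/rat)\oplus\bG_0$. Choose $\by$ with $\bX^T\by=(0,0,b_0)$.

(b) Let $m=p/34$. Appendix \ref{sec:prooflower} gives problems $(\bG,b)$ in $2m$ variables with at least $2^m$ pieces and with $\bG$ arbitrarily close to $\bar\bG_{m,m}$. Let $\phi(g)=(2/g-1)^{1/2}$. Then $\phi(1)=1$ and $\phi(1\mp2^{-1/2})=\sqrt2\pm1$. So $\phi(\bar\bG_{m,m})-\bI$ is constant on each of its four $m\times m$ blocks and has operator norm $\sqrt2$. Its absolute row sums are therefore at most $2$, and those of $\phi(\bar\bG_{m,m})$ are at most $3$. Choose $\bG$ with eigenvalues below $2$ and with the absolute row sums of $\phi(\bG)$ below $4$.

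Let $\bX$ consist of $\bG^{1/2}$ followed by $16$ copies of $\frac14(2\bI-\bG)^{1/2}$, and let $\by=\bG^{-1/2}b$. Then $\bX$ is $2m\times34m$ and $\bX\bX^T=2\bI$. All its nonzero singular values are equal, so the thin penalty vanishes and pcLasso is the lasso for every $\theta$.

Extend the path of $(\bG,b)$ by zeros. The residual is $\bG^{-1/2}c(\lambda)$, and its correlations with each added block are $\frac14\phi(\bG)c(\lambda)$. These are strictly less than $\lambda$ in absolute value, so the extended path solves the lasso. All lasso solutions share the same residual, so they all vanish on the added columns. Since $\bG^{1/2}$ is invertible, the solution is unique. \qed

\begin{thebibliography}{99}

\bibitem[Dragovi\'c and Gaji\'c(2024)]{DG24}
Dragovi\'c, V. and Gaji\'c, B. (2024). Complexity of lasso with normalized data, geometry and combinatorics. arXiv:2407.08058.

\bibitem[Duan et~al.(2011)]{Duan11}
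Duan, J., Soussen, C., Brie, D., Idier, J. and Wang, Y.-P. (2011). A sufficient condition on monotonic increase of the number of nonzero entry in the optimizer of $\ell_1$ norm penalized least-square problem. arXiv:1104.3792.

\bibitem[Efron et~al.(2004)]{EHJT04}
Efron, B., Hastie, T., Johnstone, I. and Tibshirani, R. (2004). Least angle regression. {\em Annals of Statistics} 32, 407--499.

\bibitem[G\"artner et~al.(2012)]{GJM12}
G\"artner, B., Jaggi, M. and Maria, C. (2012). An exponential lower bound on the complexity of regularization paths. {\em Journal of Computational Geometry} 3, 168--195.

\bibitem[Li and Singer(2018)]{LS18}
Li, Y. and Singer, Y. (2018). The well tempered lasso. arXiv:1806.03190.

\bibitem[Mairal and Yu(2012)]{MY12}
Mairal, J. and Yu, B. (2012). Complexity analysis of the lasso regularization path. {\em Proceedings of the 29th International Conference on Machine Learning}. arXiv:1205.0079.

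\bibitem[Murty(1980)]{Mu80}
Murty, K. G. (1980). Computational complexity of parametric linear programming. {\em Mathematical Programming} 19, 213--219.

\bibitem[Osborne et~al.(2000)]{OPT00}
Osborne, M., Presnell, B. and Turlach, B. (2000). A new approach to variable selection in least squares problems. {\em IMA Journal of Numerical Analysis} 20, 389--403.

\bibitem[Tay et~al.(2018)]{TFT18}
Tay, J. K., Friedman, J. and Tibshirani, R. (2018). Principal component-guided sparse regression. arXiv:1810.04651.

\bibitem[Telgarsky(2016)]{Te16}
Telgarsky, M. (2016). Benefits of depth in neural networks. {\em Proceedings of the 29th Conference on Learning Theory}.

\bibitem[Tibshirani(1996)]{Ti96}
Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. {\em Journal of the Royal Statistical Society, Series B} 58, 267--288.

\bibitem[Tibshirani et~al.(2012)]{TBF12}
Tibshirani, R., Bien, J., Friedman, J., Hastie, T., Simon, N., Taylor, J. and Tibshirani, R. J. (2012). Strong rules for discarding predictors in lasso-type problems. {\em Journal of the Royal Statistical Society, Series B} 74, 245--266.

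\bibitem[Xiong et~al.(2016)]{XDHQ16}
Xiong, S., Dai, B., Huling, J. and Qian, P. Z. G. (2016). Orthogonalizing EM: a design-based least squares algorithm. {\em Technometrics} 58, 285--293.

\bibitem[Zhang and Huang(2008)]{ZH08}
Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the lasso selection in high-dimensional linear regression. {\em Annals of Statistics} 36, 1567--1594.

\bibitem[Zou and Hastie(2005)]{ZH05}
Zou, H. and Hastie, T. (2005). Regularization and variable selection via the elastic net. {\em Journal of the Royal Statistical Society, Series B} 67, 301--320.

\end{thebibliography}

\end{document}
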